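\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{An Elementary Proof of the AMSE Criterion\\ for IV-LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precision of an instrumental variables (IV) estimator with a LASSO first
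stage depends on the dictionary and the penalty. \citet{MNS} quantify this
dependence by an approximate mean squared error (AMSE) expansion under Gaussian
errors. We give a short, self-contained proof of their theorem. A linear change
of variables gives the second moment of the IV numerator, and one inequality
comparing the LASSO fit with its noiseless counterpart controls every remainder.
The proof needs no Stein identity, Poincar\'e inequality, or concentration of
the effective dimension. It uses fewer assumptions than the original, and the
candidate-specific term in our expansion has expectation exactly equal to the
criterion. We also reprove their feasible selection theorem, for which the
Gaussian Poincar\'e inequality is the only further tool.
\end{abstract}

\section{Introduction}

A researcher who fits an IV first stage by LASSO has to settle on a dictionary
and a penalty. First-order theory is silent on the choice, since under the
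conditions of \citet{BCCH} the resulting estimators have a common limit
distribution. \citet{MNS}, henceforth MNS, separate them at second order, in
the tradition of \citet{Nagar} and \citet{DN}. Their main theorem identifies
the candidate-specific part of the approximate mean squared error (AMSE) as the
sum of an approximation cost and a complexity cost. The latter is proportional
to \(\E[d^2+d]\), where \(d\) is the effective dimension of the LASSO fit. Their
second theorem shows that a sample version of this criterion selects an
asymptotically best candidate.

The proof of the main theorem in MNS, the only one we know of, rests on eleven
lemmas. It applies first- and second-order Stein identities to the weak
derivative of the fit, and it bounds several mixed moments of the IV numerator
and denominator. It also requires \(\E[d]=o(\sqrt n)\), which is deduced from a
sparsity bound for the LASSO and a variance bound for \(d\).

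This paper replaces those arguments by two consequences of the
Karush--Kuhn--Tucker (KKT) conditions. Write \(x=\Pi+v\) for the first stage and
\(\hPi\) for the LASSO fit. First, subtracting \(t\hPi\) from the response, with
\(t<1\), multiplies the fit by \(1-t\) and leaves the residual unchanged. This
substitution has Jacobian \((1-t)^d\), and so
\begin{equation}
  \E\exp\left\{\frac{t\,v'\hPi-t^2\norm{\hPi}^2/2}{\sigma_v^2}\right\}
  =\E[(1-t)^{-d}].
  \label{eq:generating}
\end{equation}
The factor \(\E[d^2+d]\) in the criterion is the second derivative of the
right-hand side at zero. Second, let \(m\) be the LASSO fit to the noiseless
response \(\Pi\), and let \(D=\hPi-m\). Then, in every sample,
\begin{equation}
  0\le m'(D-v)\le v'D-\norm{D}^2.
  \label{eq:sandwich}
\end{equation}
The variable \(v'D\) has mean \(\sigma_v^2\E[d]\), which is negligible next to
\(\E[d^2+d]\). Markov's inequality then makes the IV denominator linear in
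\(v\), up to a negligible error. Its contribution to the squared error is an odd
polynomial in the errors and has mean zero, so there are no mixed moments to
estimate.

The resulting proof has four short lemmas, all proved below. It shows that the
expansion does not depend on four conditions imposed by MNS: the upper sparse
eigenvalue bound, the requirement that the sparsity be \(o(\sqrt n)\), the
requirement that strong coefficients form a nonvanishing share of the support,
and the bound on the dictionary size in terms of the number of strong
coefficients. Only the last of these is needed for feasible selection. We do not
revisit the non-Gaussian extension in the supplement of MNS.

Both of our tools have antecedents. The polyhedral description of the LASSO fit
is that of \citet{TT}. Integration over the faces of a polyhedron and their
normal cones is the classical route to Steiner formulas, and
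\eqref{eq:generating} is a noncentral, polyhedral version of the identity for
cones in \citet[Proposition~4.6]{MT}. Related coordinates are used by \citet{KT}
for shrinkage estimators and by \citet{Zhou} for the sampling distribution of
the LASSO. Inequality \eqref{eq:sandwich} comes from the usual proof that
proximal maps are nonexpansive \citep{Moreau}, with the intermediate term
retained. \citet{vdG} compares noisy and noiseless LASSO fits in order to bound
prediction error. From MNS we take the criteria, the formula for the second
moment of the numerator, which we rederive, and the closing steps of the
selection theorem. The variance bound used for selection adapts an argument of
\citet{BZ}.

Section~\ref{sec:model} describes the setting, and Section~\ref{sec:results}
gives the results. The main theorem is proved in Appendix~\ref{app:main} and the
selection theorem in Appendix~\ref{app:feasible}. The remaining appendices supply
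the lemmas.

\emph{Notation.} We write \([J]=\{1,\dots,J\}\) and
\(\En[a_i]=n^{-1}\sum_{i=1}^na_i\). The Euclidean norm is \(\norm{\cdot}\), and
\(\norm{\delta}_0\) counts the nonzero entries of \(\delta\).

\section{Model and Setup}
\label{sec:model}

The setting is that of MNS. There is one endogenous regressor, and
\[
  y_i=\beta x_i+\varepsilon_i,\qquad x_i=\Pi_i+v_i,\qquad i\in[n],
\]
where \(\Pi_i\) is the mean of \(x_i\) given the instruments. The instruments
are held fixed, so the vector \(\Pi\in\R^n\) is nonrandom.

\begin{assumption}[Conditional Gaussian Sampling]
\label{as:gauss}
\leavevmode
\begin{enumerate}[(i)]
\item The pairs \((\varepsilon_i,v_i)\) are independent draws from a fixed,
nonsingular, centered Gaussian distribution with variances
\(\sigma_\varepsilon^2,\sigma_v^2\) and covariance \(\sigma_{\varepsilon v}\).
\item We have \(\sigma_{\varepsilon v}\ne0\), and \(H:=\En[\Pi_i^2]\) stays in a
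fixed interval \([\underline H,\overline H]\subset(0,\infty)\).
\end{enumerate}
\end{assumption}

\subsection{Candidate First Stages and the IV Estimator}

The number \(J\) of candidates is fixed. Candidate \(c\in[J]\) is a nonrandom
dictionary \(Z_c\in\R^{n\times p_c}\), with columns \(Z_{c,j}\), together with a
nonrandom penalty \(\lambda_c>0\). Both may vary with \(n\). Its fit is
\begin{equation}
  \hPi_c:=Z_c\widehat\pi_c,\qquad
  \widehat\pi_c\in\argmin_{\pi\in\R^{p_c}}
  \left\{\frac{\norm{x-Z_c\pi}^2}{2n}+\lambda_c\norm{\pi}_1\right\}.
  \label{eq:lasso}
\end{equation}
All minimizers give the same fit, by strict convexity of the squared norm. The
IV-LASSO estimator is \(\widehat\beta_c:=\hPi_c'y/\hPi_c'x\), with
\(\widehat\beta_c:=0\) if \(\hPi_c=0\). We write
\(\widehat h_c:=\hPi_c'x/n\) for its scaled denominator.

\subsection{The Effective Dimension}

Complexity is measured by the rank of the columns at which the KKT constraint
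is active:
\[
  d_c:=\rank(Z_{c,E_c}),\qquad
  E_c:=\{j\in[p_c]:|Z_{c,j}'(x-\hPi_c)|=n\lambda_c\}.
\]
The columns of the dictionary need not be in general position.

\section{Main Results}
\label{sec:results}

\subsection{Conditions on the Candidate First Stages}

For each candidate, write \(\Pi=Z_c\pi_c^0+\xi_c\), where \(\pi_c^0\) is
nonrandom and has support \(T_c\) of size \(s_c\ge1\).

\begin{assumption}[First-Stage Convergence]
\label{as:first}
For fixed \(c_\lambda>1\), \(C_a\ge0\), and \(\alpha,\kappa_0,\underline\phi>0\),
each candidate satisfies:
\begin{enumerate}[(i)]
\item \(\norm{Z_{c,j}}^2=n\) for all \(j\in[p_c]\).
\item \(\norm{\xi_c}\le C_a\sqrt{s_c}\).
\item \(n\lambda_c^2\ge
  2c_\lambda^2\sigma_v^2\{\log(2p_c)+\alpha\log\log(p_c\vee n)\}\).
\item With \(L_\lambda:=(c_\lambda+1)/(c_\lambda-1)\),
\begin{align*}
  s_c\norm{Z_c\delta}^2/n&\ge\kappa_0^2\norm{\delta_{T_c}}_1^2
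    &&\text{if }\norm{\delta_{T_c^c}}_1\le L_\lambda\norm{\delta_{T_c}}_1,\\
  \norm{Z_c\delta}^2/n&\ge\underline\phi\,\norm{\delta}^2
    &&\text{if }\norm{\delta}_0\le2s_c.
\end{align*}
\item \(\sqrt{s_c}\,\lambda_c\to0\).
\end{enumerate}
\end{assumption}

\begin{assumption}[Partial Beta-Min]
\label{as:beta}
For each candidate, \(k_c:=|\{j:|\pi^0_{c,j}|\ge\underline b_c\}|\to\infty\),
where
\[
  \underline b_c:=\frac{4}{\sqrt{\underline\phi}}
  \left\{\frac{(1+c_\lambda^{-1})\lambda_c\sqrt{s_c}}{\kappa_0}
        +C_a\sqrt{\frac{s_c}{n}}\right\}.
\]
\end{assumption}

Assumptions~1--3 of MNS imply these three. They impose the lower sparse
eigenvalue bound in (iv) at the larger order \(\lceil(\vartheta+1)s_c\rceil\),
for a constant \(\vartheta>4\). They also require an upper sparse eigenvalue
bound, \(s_c/\sqrt n\to0\), \(s_c=O(k_c)\), and
\begin{equation}
  \frac{\log(p_c/k_c)}{k_c}\to0\qquad\text{for each }c\in[J].
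  \label{eq:growth}
\end{equation}
Of these further conditions we use only \eqref{eq:growth}, and only in
Section~\ref{sec:feasible}.

\subsection{The AMSE Criterion}

The strength and the approximation error of a candidate are
\begin{equation}
  h_c:=\frac{\E[\Pi'\hPi_c]}{n},\qquad
  \cA_c:=\min_{a\in\R}\frac{\E\norm{\hPi_c-a\Pi}^2}{n}
        =\frac{\E\norm{\hPi_c}^2}{n}-\frac{h_c^2}{H},
  \label{eq:hA}
\end{equation}
the minimizer being \(a=h_c/H\). The criterion of MNS is
\[
  S_c:=\frac{\sigma_\varepsilon^2\cA_c}{h_c^2}
      +\frac{\sigma_{\varepsilon v}^2\E[d_c^2+d_c]}{nh_c^2}.
\]
To give the terms of the expansion explicitly, put
\[
  \Gamma_c:=\frac{\varepsilon'\hPi_c}{\sqrt n\,h_c},\qquad
  L_n:=\frac{\varepsilon'\Pi}{\sqrt n\,H},\qquad
  q:=\frac{v'\Pi}{nH},\qquad
  \gamma_c:=1+\frac{H}{h_c},
\]
and
\begin{equation}
  C_0:=L_n^2,\qquad Q_c:=\Gamma_c^2-L_n^2-2\gamma_c\,qL_n^2.
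  \label{eq:terms}
\end{equation}

\begin{theorem}[Infeasible AMSE Criterion]
\label{thm:main}
Under Assumptions~\ref{as:gauss}--\ref{as:beta}, every \(h_c\) is positive for
all large \(n\), and for such \(n\) the following hold.
\begin{enumerate}[(i)]
\item The common term has \(\E[C_0]=\sigma_\varepsilon^2/H\), and the remainder in
\[
  n(\widehat\beta_c-\beta)^2=C_0+Q_c+r_c
\]
satisfies \(\max_{c\in[J]}|r_c|/\E[Q_c]\to_p0\).
\item \(\E[Q_c]=S_c>0\) for each \(c\in[J]\).
\end{enumerate}
\end{theorem}

Theorem~1 of MNS asserts the existence of such a decomposition with
\(\E[C_0]=\sigma_\varepsilon^2/H+O(n^{-1})\) and
\(0<\E[Q_c]=S_c\{1+o(1)\}\), so it follows from
Theorem~\ref{thm:main}.\footnote{At the finitely many remaining sample sizes one
may take \(Q_c=1\) and let \(r_c\) absorb the difference, as MNS do.} The terms
in \eqref{eq:terms} differ from the ones constructed in their proof. In ours,
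\(\Gamma_c^2-L_n^2\) is the effect of estimating the instrument on the squared
numerator, and \(-2\gamma_cqL_n^2\) is the first Taylor correction for the random
denominator. As in MNS, \(\E[Q_c]\) vanishes when \(\hPi_c\) is replaced by
\(\Pi\), so it is the AMSE in excess of that of the optimal instrument.

\subsection{Feasible Candidate Selection}
\label{sec:feasible}

From a pilot estimate \(\check\beta\), form
\(\widehat\sigma_\varepsilon^2:=\En[(y_i-\check\beta x_i)^2]\) and
\(\widehat\sigma_{\varepsilon v}:=\En[(y_i-\check\beta x_i)x_i]\). The feasible
criterion of MNS and its common centering are
\[
  \widehat S_c:=\frac{\widehat\sigma_\varepsilon^2\norm{\hPi_c}^2
     +\widehat\sigma_{\varepsilon v}^{\,2}(d_c^2+d_c)}{n\widehat h_c^2},
  \qquad
  B_n:=\frac{\widehat\sigma_\varepsilon^2(1-2q)}{H},
\]
with \(\widehat S_c:=\infty\) if \(\widehat h_c=0\). Let \(\widehat c\) be the
smallest index that minimizes \(\widehat S_c\).

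\begin{prop}[Ratio Consistency of the Effective Dimension]
\label{prop:ratio}
Under Assumptions~\ref{as:gauss}--\ref{as:beta} and \eqref{eq:growth}, both
\(d_c/\E[d_c]\) and \((d_c^2+d_c)/\E[d_c^2+d_c]\) tend to one in probability.
\end{prop}

\begin{theorem}[Feasible AMSE Selection]
\label{thm:feasible}
Let Assumptions~\ref{as:gauss}--\ref{as:beta} and \eqref{eq:growth} hold, and let
\(\check\beta\to_p\beta\). Then, with \(\bar Q_c:=\E[Q_c]=S_c\),
\begin{enumerate}[(i)]
\item \(\max_{c\in[J]}|\widehat S_c-B_n-\bar Q_c|/\bar Q_c\to_p0\);
\item \(\bar Q_{\widehat c}/\min_{c\in[J]}\bar Q_c\to_p1\).
\end{enumerate}
\end{theorem}

These statements contain Proposition~1 and Theorem~2 of MNS, where the pilot is
required to be \(\sqrt n\)-consistent.

\appendix

\section{Notation and Preliminary Reductions}
\label{app:notation}

As there are finitely many candidates, we treat one at a time and drop the index
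\(c\). Constants \(C\) are independent of \(n\), and \(\bar d:=\E[d]\). The
lemmas behind Theorem~\ref{thm:main} are, in logical order, \ref{lem:geometry},
\ref{lem:moments}, \ref{lem:first}, and~\ref{lem:linear}.

\paragraph{LASSO notation.}
For a response \(w\in\R^n\) in place of \(x\), let \(\mu(w)\) be the fit in
\eqref{eq:lasso}, \(u(w):=w-\mu(w)\) the residual, and \(d(w)\) the effective
dimension. Thus \(\hPi=\mu(x)\). Define
\[
  m:=\mu(\Pi),\qquad D:=\hPi-m,\qquad
  M:=\hPi-\frac hH\Pi,\qquad M_0:=m-\frac hH\Pi.
\]
The vectors \(m\) and \(M_0=M-D\) are nonrandom, and \(\E\norm{M}^2=n\cA\) by
\eqref{eq:hA}.

\paragraph{Gaussian error decomposition.}
Regressing \(\varepsilon\) on \(v\) gives
\begin{equation}
  \varepsilon=\frac{\sigma_{\varepsilon v}}{\sigma_v^2}\,v+\eta,\qquad
  \eta\sim N(0,\sigma_\eta^2I_n),\qquad
  \sigma_\eta^2=\sigma_\varepsilon^2-\frac{\sigma_{\varepsilon v}^2}{\sigma_v^2},
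  \label{eq:errors}
\end{equation}
with \(\eta\) independent of \(v\).

\paragraph{The remainder rate.}
By Lemma~\ref{lem:first}, we have \(h-H\to0\), \(\cA\to0\), \(\bar d/n\to0\), and
\(\bar d\to\infty\). In Appendices~\ref{app:main} and~\ref{app:feasible} we may
therefore assume that \(\underline H/2\le h\le2\overline H\) and
\(\cA\le1\le\bar d\). All errors are measured against
\[
  \rho:=\frac{\bar d}{n}+\sqrt{\frac{\cA\bar d}{n}}.
\]
We have \(\rho\sqrt{\bar d}\le2(\cA+\bar d^2/n)\le CS\), where the last step uses
\(\sigma_{\varepsilon v}\ne0\) and \(\E[d^2]\ge\bar d^2\). Hence
\begin{equation}
  1/n\le\rho\to0,\qquad S>0,\qquad \rho/S\to0.
  \label{eq:rho}
\end{equation}
We also use \(L_n=O_p(1)\) and \(q=O_p(n^{-1/2})\), which follow from
\(\E[L_n^2]=\sigma_\varepsilon^2/H\) and \(\E[q^2]=\sigma_v^2/(nH)\).

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
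\emph{Step 1: \(\E[Q]=S\).}
Lemma~\ref{lem:moments} and \eqref{eq:hA} give
\[
  \E[\Gamma^2]
  =\frac{\sigma_\varepsilon^2\E\norm{\hPi}^2+\sigma_{\varepsilon v}^2\E[d^2+d]}{nh^2}
  =\frac{\sigma_\varepsilon^2}{H}+S=\E[L_n^2]+S.
\]
The cubic polynomial \(qL_n^2\) changes sign with \((\varepsilon,v)\), so its
mean is zero. This proves part~(ii) and the formula for \(\E[C_0]\).

\emph{Step 2: \(r=o_p(S)\).}
By Lemma~\ref{lem:linear}(ii), \(\widehat h>0\) with probability tending to one,
and on that event \(n(\widehat\beta-\beta)^2=\Gamma^2h^2/\widehat h^2\). Since
\(q^2=O_p(\rho)\) and \(\rho\to0\), the same lemma and a Taylor expansion give
\begin{equation}
  h^2/\widehat h^2=1-2\gamma q+O_p(\rho).
  \label{eq:reciprocal}
\end{equation}
Step~1 gives \(\Gamma^2=O_p(1+S)\), and Lemma~\ref{lem:linear}(i) gives
\(q(\Gamma-L_n)=O_p(\rho)\). Therefore, by \eqref{eq:terms},
\[
  r=\Gamma^2\left(\frac{h^2}{\widehat h^2}-1+2\gamma q\right)
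    -2\gamma q(\Gamma-L_n)(\Gamma+L_n)
   =O_p\{\rho(1+S)\}.
\]
Thus \(r/S=O_p(\rho/S+\rho)=o_p(1)\) by \eqref{eq:rho}.
\end{proof}

\subsection{Supporting Lemma}

\begin{lemma}[Linearization of the Sample Moments]
\label{lem:linear}
Under Assumptions~\ref{as:gauss}--\ref{as:beta},
\begin{enumerate}[(i)]
\item \(\Gamma=L_n+O_p(\sqrt n\,\rho)\);
\item \(\widehat h/h=1+\gamma q+O_p(\rho)\);
\item \(\norm{\hPi}^2/n=h^2/H+\cA+2hq+O_p(\rho)\).
\end{enumerate}
\end{lemma}

Part~(iii) is used only for Theorem~\ref{thm:feasible}.

\begin{proof}
Call a random variable \(X\) \emph{small} if
\(\E|X|\le Cn\rho=C(\bar d+\sqrt{n\cA\bar d})\). A small variable is
\(O_p(n\rho)\). Smallness is preserved by subtracting the mean and by taking
linear combinations with bounded coefficients.

\emph{Step 1: \(v'D\), \(\norm{D}^2\), \(m'(D-v)\), \(M_0'D\), and \(M_0'v\) are small.}
The two residuals differ by \(u(x)-u(\Pi)=v-D\). Applying
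Lemma~\ref{lem:geometry}(i) to \(x\) and \(\Pi\) in both orders gives
\[
  m'(v-D)\le0\le(m+D)'(v-D),
\]
which is \eqref{eq:sandwich}. The first three variables therefore lie between
\(0\) and \(v'D\), and \(\E[v'D]=\E[v'\hPi]=\sigma_v^2\bar d\) by
Lemma~\ref{lem:moments}. In particular \(\E\norm{D}^2\le\sigma_v^2\bar d\). As
\(M_0=M-D\) is nonrandom, the triangle inequality in \(L^2\) gives
\(\norm{M_0}\le\sqrt{n\cA}+\sigma_v\sqrt{\bar d}\). Hence
\[
  \E|M_0'D|+\E|M_0'v|\le\sigma_v\norm{M_0}(\sqrt{\bar d}+1)\le Cn\rho.
\]

\emph{Step 2: The three expansions.}
By Step~1, \(v'M=v'D+M_0'v\) is small. So is \(\eta'M\), whose second moment is
\(\sigma_\eta^2n\cA\). By \eqref{eq:errors},
\(\varepsilon'M=\sqrt n\,h(\Gamma-L_n)\) is small, which proves (i). Next,
\[
  \Pi'(D-v)=\frac Hh\{m'(D-v)-M_0'D+M_0'v\}
\]
is small, and subtracting its mean leaves \(\Pi'\hPi-nh-nHq\). Adding
\(v'M=v'\hPi-nhq\) shows that \(n\{\widehat h-h-(H+h)q\}\) is small, which proves
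(ii). Finally, since \(nhq=m'v-M_0'v\),
\[
  \norm{\hPi}^2-\norm{m}^2-2nhq=\norm{D}^2+2m'(D-v)+2M_0'v
\]
is small. Subtracting its mean and using \eqref{eq:hA} proves (iii).
\end{proof}

\section{Proofs of Proposition~\ref{prop:ratio} and Theorem~\ref{thm:feasible}}
\label{app:feasible}

\subsection{Proof of Proposition~\ref{prop:ratio}}

\begin{proof}
By Lemma~\ref{lem:first}, \(\bar d\ge k/2\) for large \(n\).
Lemma~\ref{lem:variance} and \eqref{eq:growth} then give
\[
  \frac{\Var(d)}{\bar d^2}\le C\,\frac{\log(2p)}{k}
  =C\,\frac{\log(p/k)+\log(2k)}{k}\to0.
\]
Thus \(d/\bar d\to1\) in \(L^2\). As \(\bar d\to\infty\), also
\((d^2+d)/\bar d^2\to1\) in \(L^1\), and both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feasible}}

\begin{proof}
\emph{Step 1: Part (i).}
Chebyshev's inequality gives \(\En[\varepsilon_i^2]\to_p\sigma_\varepsilon^2\),
\(\En[\varepsilon_ix_i]\to_p\sigma_{\varepsilon v}\), and \(\En[x_i^2]=O_p(1)\).
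Since \(y_i-\check\beta x_i=\varepsilon_i-(\check\beta-\beta)x_i\), the estimators
\(\widehat\sigma_\varepsilon^2\) and \(\widehat\sigma_{\varepsilon v}\) are
consistent. By Lemma~\ref{lem:linear}(iii) and \eqref{eq:reciprocal},
\begin{align*}
  \frac{\norm{\hPi}^2}{n\widehat h^2}
  &=\left\{\frac1H+\frac{\cA}{h^2}+\frac{2q}{h}+O_p(\rho)\right\}
    \{1-2\gamma q+O_p(\rho)\}\\
  &=\frac{1-2q}{H}+\frac{\cA}{h^2}+O_p(\rho),
\end{align*}
because \(\gamma/H=1/H+1/h\) and both \(q^2\) and \(\cA q\) are \(O_p(\rho)\).
Consequently,
\[
  \widehat S-B_n
  =\frac{\widehat\sigma_\varepsilon^2\cA}{h^2}
   +\frac{\widehat\sigma_{\varepsilon v}^{\,2}(d^2+d)}{n\widehat h^2}+O_p(\rho).
\]
By Proposition~\ref{prop:ratio}, \(\widehat h/h\to_p1\), and
\(\sigma_{\varepsilon v}\ne0\), each of the first two terms is \(1+o_p(1)\) times
the corresponding term of \(S\). The last is \(o_p(S)\) by \eqref{eq:rho}.

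\emph{Step 2: Part (ii).}
Let \(\omega\to_p0\) denote the maximum in part~(i). When \(\omega<1\), every
\(c\in[J]\) satisfies
\[
  (1-\omega)\bar Q_{\widehat c}\le\widehat S_{\widehat c}-B_n
  \le\widehat S_c-B_n\le(1+\omega)\bar Q_c.
\]
Hence \(1\le\bar Q_{\widehat c}/\min_c\bar Q_c\le(1+\omega)/(1-\omega)\).
\end{proof}

\section{LASSO Fitted-Value Geometry}

The following deterministic lemma holds for every \(Z\) and every \(\lambda>0\).

\begin{lemma}[Monotonicity and Dilation]
\label{lem:geometry}
\leavevmode
\begin{enumerate}[(i)]
\item For all \(w,\tilde w\in\R^n\), we have \(\mu(w)'\{u(w)-u(\tilde w)\}\ge0\).
The map \(\mu\) is one-Lipschitz, and \(\norm{\mu(w)}\le\norm{w}\).
\item There is a finite partition of \(\R^n\) into convex cells \(R\). On each
cell, \(d(w)\) equals a constant \(d_R\), and \(\mu\) is affine with linear part
\(P_R\), the orthogonal projection onto the span of \(d_R\) linearly independent
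columns of \(Z\). For \(t<1\) and measurable \(f\ge0\),
\begin{equation}
  \int_Rf\{w-t\mu(w)\}\,\mathrm dw=(1-t)^{-d_R}\int_Rf(w)\,\mathrm dw.
  \label{eq:dilation}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The KKT conditions say that \(\pi\) is a minimizer for response \(w\) if and only
if \(u=w-Z\pi\) satisfies
\begin{equation}
  |Z_j'u|\le n\lambda,\qquad \pi_jZ_j'u=n\lambda|\pi_j|,\qquad j\in[p].
  \label{eq:kkt}
\end{equation}
Hence \(\mu(w)'u(w)=n\lambda\norm{\pi}_1\ge\mu(w)'u(\tilde w)\). Exchanging \(w\)
and \(\tilde w\) and adding gives
\(\norm{\mu(w)-\mu(\tilde w)}^2\le\{\mu(w)-\mu(\tilde w)\}'(w-\tilde w)\). With
\(\mu(0)=0\), this proves (i).

For \(\tau\in\{-1,0,1\}^p\), define a convex set and a convex cone by
\begin{align*}
  F_\tau&:=\{u:\ Z_j'u=n\lambda\tau_j\text{ if }\tau_j\ne0,\ \
                 |Z_j'u|<n\lambda\text{ if }\tau_j=0\},\\
  N_\tau&:=\Big\{\sum\nolimits_ja_j\tau_jZ_j:\ a_j\ge0\Big\}.
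\end{align*}
By \eqref{eq:kkt}, each \(w\) has \(u(w)\in F_\tau\) for exactly one \(\tau\), and
then \(\mu(w)\in N_\tau\). Conversely, \eqref{eq:kkt} shows that
\[
  \mu(u+g)=g\qquad\text{for all }u\in F_\tau,\ g\in N_\tau.
\]
The nonempty sets \(R=F_\tau+N_\tau\) therefore partition \(\R^n\). On such a
cell, \(d(w)\) is the dimension \(d_R\) of the span of \(\{Z_j:\tau_j\ne0\}\). Let
\(P_R\) be the projection onto this span, and fix \(u_R\in F_\tau\). As \(P_R\)
fixes \(N_\tau\) and annihilates differences of points of \(F_\tau\), we have
\(\mu(w)=P_R(w-u_R)\) on \(R\).

The map \(w\mapsto w-t\mu(w)\) sends \(u+g\) to \(u+(1-t)g\), so it is a bijection
of \(R\) onto itself. On \(R\) it is affine with determinant
\(\det(I-tP_R)=(1-t)^{d_R}\). A change of variables gives \eqref{eq:dilation}.
\end{proof}

\section{Gaussian Identities and Rank Variance}

Let \(\varphi\) be the \(N(0,\sigma_v^2I_n)\) density, so that for any vector \(g\),
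\begin{equation}
  \frac{\varphi(v-tg)}{\varphi(v)}
  =\exp\left\{\frac{t\,v'g-t^2\norm{g}^2/2}{\sigma_v^2}\right\}.
  \label{eq:ratio}
\end{equation}
The first identity below is the degrees-of-freedom formula of \citet{TT}, and the
second is due to MNS.

\begin{lemma}[Moments of the Numerator]
\label{lem:moments}
Under Assumption~\ref{as:gauss}(i),
\[
  \E[v'\hPi]=\sigma_v^2\bar d,\qquad
  \E[(\varepsilon'\hPi)^2]
  =\sigma_\varepsilon^2\E\norm{\hPi}^2+\sigma_{\varepsilon v}^2\E[d^2+d].
\]
\end{lemma}

\begin{proof}
Take \(f(w)=\varphi(w-\Pi)\) in \eqref{eq:dilation} and sum over the cells. In
view of \eqref{eq:ratio}, the result is \eqref{eq:generating}. We may
differentiate it twice under the expectation: for fixed \(n\) and \(|t|\le1/4\),
the bound \(\norm{\hPi}\le\norm{\Pi}+\norm{v}\) dominates the integrand and its
first two \(t\)-derivatives by a multiple of the integrable function
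\(\exp\{\norm{v}^2/(3\sigma_v^2)\}\). The two derivatives at zero give
\[
  \E[v'\hPi]=\sigma_v^2\bar d,\qquad
  \E[(v'\hPi)^2]=\sigma_v^2\E\norm{\hPi}^2+\sigma_v^4\E[d^2+d].
\]
It remains to substitute the latter into
\(\E[(\varepsilon'\hPi)^2]
=(\sigma_{\varepsilon v}^2/\sigma_v^4)\E[(v'\hPi)^2]+\sigma_\eta^2\E\norm{\hPi}^2\),
which holds by \eqref{eq:errors}.
\end{proof}

The next lemma plays no part in Theorem~\ref{thm:main}. It is a slightly cruder
form of the bounds in \citet[Theorem~3.11]{BZ} and MNS, and it follows their plan
of reducing \(\Var(d)\) to the size of a random projection of \(v\). We use the
Gaussian Poincar\'e inequality \citep[Theorem~1.6.4]{Bog}: if \(G\) is locally
Lipschitz and \(G(v)\) and \(\nabla G(v)\) are square integrable, then
\(\Var\{G(v)\}\le\sigma_v^2\E\norm{\nabla G(v)}^2\).

\begin{lemma}[Variance of the Effective Dimension]
\label{lem:variance}
Under Assumption~\ref{as:gauss}(i),
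\[
  \Var(d)\le8\bar d+16\{1+\bar d\log(2p)\}.
\]
\end{lemma}

\begin{proof}
Let \(Y:=v'D/\sigma_v^2\), and let \(P:=P_R\) for the cell containing \(x\). By
\eqref{eq:sandwich} and Lemma~\ref{lem:moments},
\(\E\norm{D}^2\le\sigma_v^2\bar d\). Take \(f(w)=\varphi(w-\Pi+tm)\) in
\eqref{eq:dilation}, multiply by \((1-t)^{d_R}\), and sum over the cells to obtain
\[
  \E\big[(1-t)^d\exp\{tY-t^2\norm{D}^2/(2\sigma_v^2)\}\big]=1.
\]
Differentiating twice at zero, with the same domination as before, gives
\[
  \E[(Y-d)^2]=\bar d+\E\norm{D}^2/\sigma_v^2\le2\bar d.
\]
As a function of \(v\), \(Y\) is locally Lipschitz, and its gradient is
\((D+Pv)/\sigma_v^2\) when \(x\) is outside the null set of cell boundaries. The
Poincar\'e inequality therefore yields
\[
  \Var(d)\le2\E[(Y-d)^2]+2\Var(Y)\le8\bar d+4\E\norm{Pv}^2/\sigma_v^2.
\]
For \(B\subseteq[p]\), let \(P_B\) be the projection onto the span of the columns
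in \(B\). Then \(P=P_B\) for some \(B\) of size \(d\). Since
\(\E\exp(\chi_j^2/4)=2^{j/2}\),
\[
  \E\exp\left\{\frac{\norm{Pv}^2}{4\sigma_v^2}-d\log(2p)\right\}
  \le\sum_{B\subseteq[p]}(2p)^{-|B|}\,
      \E\exp\left\{\frac{\norm{P_Bv}^2}{4\sigma_v^2}\right\}
  \le\Big(1+\frac1p\Big)^p\le e.
\]
Jensen's inequality gives \(\E\norm{Pv}^2/\sigma_v^2\le4\{1+\bar d\log(2p)\}\).
\end{proof}

\section{Sparse First-Stage Bounds}

Assumptions~\ref{as:first} and~\ref{as:beta} enter only through the following
lemma. Its first step is the standard prediction bound of \citet{BRT} and
\citet{BCCH}.

\begin{lemma}[Consequences of the First-Stage Conditions]
\label{lem:first}
Under Assumptions~\ref{as:gauss}--\ref{as:beta}, we have \(h-H\to0\),
\(\cA\to0\), \(\bar d/n\to0\), and \(\bar d\ge k/2\) for all large \(n\).
\end{lemma}

\begin{proof}
Put \(\theta:=1/c_\lambda\), \(a:=C_a\sqrt{s/n}\), and
\(\ell:=\norm{\hPi-Z\pi^0}/\sqrt n\). Let
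\(\mathcal G:=\{\norm{Z'v}_\infty\le\theta n\lambda\}\). A union bound and
Assumption~\ref{as:first}(i),(iii) give
\[
  \P(\mathcal G^c)\le2p\exp\{-n\theta^2\lambda^2/(2\sigma_v^2)\}
  \le(\log n)^{-\alpha}\to0.
\]

\emph{Step 1: \(\ell\le\underline\phi^{1/2}\,\underline b/2\) on \(\mathcal G\).}
Let \(\delta:=\widehat\pi-\pi^0\) for any minimizer \(\widehat\pi\). The objective
is no larger at \(\widehat\pi\) than at \(\pi^0\), so on \(\mathcal G\),
\begin{align*}
  \ell^2/2&\le(\xi+v)'Z\delta/n
     +\lambda(\norm{\delta_T}_1-\norm{\delta_{T^c}}_1)\\
  &\le a\ell+(1+\theta)\lambda\norm{\delta_T}_1
     -(1-\theta)\lambda\norm{\delta_{T^c}}_1.
\end{align*}
If \(\ell>2a\), this forces \(\norm{\delta_{T^c}}_1\le L_\lambda\norm{\delta_T}_1\),
and then \(\norm{\delta_T}_1\le\sqrt s\,\ell/\kappa_0\) by
Assumption~\ref{as:first}(iv). Whether or not \(\ell>2a\), we obtain
\(\ell\le2a+2(1+\theta)\lambda\sqrt s/\kappa_0=\underline\phi^{1/2}\,\underline b/2\).

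\emph{Step 2: \(d\ge k\) on \(\mathcal G\).}
By \eqref{eq:kkt}, the fit lies in the column space of \(Z_E\), so
\(\hPi=Z\pi\) for some \(\pi\) with \(\norm{\pi}_0\le d\). Suppose \(d<k\). Then
\(\pi\) vanishes at some \(j\) with \(|\pi_j^0|\ge\underline b\), and
\(\norm{\pi-\pi^0}_0\le2s\). Assumption~\ref{as:first}(iv) gives
\(\ell\ge\underline\phi^{1/2}\norm{\pi-\pi^0}\ge\underline\phi^{1/2}\,\underline b\),
contrary to Step~1. Hence \(\bar d\ge k\,\P(\mathcal G)\ge k/2\) for large \(n\).

\emph{Step 3: The limits.}
By Assumption~\ref{as:first}(iii),(v), \(s/n\le Cs\lambda^2\to0\), so \(a\) and
\(\underline b\) tend to zero. Step~1 then shows that
\(U:=\norm{\hPi-\Pi}/\sqrt n\le\ell+a\) tends to zero in probability. Its fourth
moment is bounded, because \(U\le(2\norm{\Pi}+\norm{v})/\sqrt n\) by
Lemma~\ref{lem:geometry}(i). Hence \(\E[U^2]\to0\). Finally, \eqref{eq:hA},
Lemma~\ref{lem:moments}, and the Cauchy--Schwarz inequality give
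\[
  \cA\le\E[U^2],\qquad (h-H)^2\le H\,\E[U^2],\qquad
  \frac{\bar d}{n}=\frac{\E[v'(\hPi-\Pi)]}{n\sigma_v^2}
  \le\frac{\E[U^2]^{1/2}}{\sigma_v}.\qedhere
\]
\end{proof}

\end{document}
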